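# A Converse Covering Lemma for Location-Scale Classes of Compactly Supported Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g$ be a bounded Borel function on $\mathbb R$, compactly supported and not almost everywhere zero. Suppose its translates and dilates have $L^1(Q)$ covering numbers $O(\epsilon^{-W})$, uniformly over probability measures $Q$. Then, after modification on a null set, $g$ has bounded variation if $W=2$, finite $p$-variation for some $p$ if $W<3$, and one-sided limits everywhere if $W<4$. None of the thresholds 2, 3 and 4 can be raised. For every $W$, $g$ is Hölder continuous of order $1/W$ in $L^1$.

## 1 Introduction

Uniform strong laws for kernel estimators rest on polynomial covering bounds for the class $\{g(\frac{\cdot-t}{h}):t\in\mathbb R,\ h>0\}$. Schulman and Ruppert (1998, Lemma 4), following Pollard (1984), obtain such a bound when $g$ has bounded variation; see also Nolan and Pollard (1987). Giné and Nickl (2009) extend it to right-continuous $g$ of finite $p$-variation. Einmahl and Mason (2005) take the bound itself as their hypothesis on the kernel.

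We ask the converse question: what does a bound $O(\epsilon^{-W})$ say about $g$? For bounded, compactly supported, non-null kernels on the line, and up to null sets, the answer is as follows.

| Exponent | Consequence | Limit of the result |
|---|---|---|
| $W=2$ | bounded variation (Proposition 1) | fails for every $W>2$ |
| $W<3$ | finite $p$-variation for $p>15/(3-W)^2$ (Proposition 2) | at $W=3$, no $p$ need work |
| $W<4$ | one-sided limits everywhere (Proposition 3) | fails at $W=4$ |
| any $W$ | Hölder of order $1/W$ in $L^1$ (Proposition 4) | no order above $2/W$ is implied |

We do not determine the best $p$ in the second row or the best order in the fourth.

The closest earlier converse that we know is due to Simon (2017): a closed set whose translates form a Vapnik–Chervonenkis (VC) class has a null boundary. Sisask (2018) derives almost-periodicity of convolutions from a VC condition on translates. Wu and Wu (2020) show that the covering condition for translates neither implies nor follows from Riemann integrability. These results do not detect thresholds in the exponent.

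Section 2 collects definitions and tools. Section 3 treats exponents below 4, and Section 4 treats all exponents. Section 5 shows that the thresholds are sharp.

## 2 Covering numbers of location-scale classes

Write $Qf=\int f\,dQ$. A *map* is a function $\gamma(x)=u+\lambda x$ with slope $\lambda>0$, and $g\gamma$ means $g\circ\gamma$. The location-scale class of $g$ is thus $\mathcal G=\{g\gamma\}$.

**Definition 1.** A *kernel* is a Borel function $g:\mathbb R\to[-1,1]$ that vanishes outside $[-1,1]$ and has $\|g\|_1>0$. Let $N(\epsilon)$ be the supremum, over probability measures $Q$, of the number of closed $L^1(Q)$ balls of radius $\epsilon$ needed to cover $\mathcal G$. The kernel *has exponent* $W$ if $N(\epsilon)\le A\epsilon^{-W}$ for some $A$ and all $0<\epsilon<1$.

The normalization of $g$ is only a rescaling. Apart from a measurability condition that we do not need, $\mathcal G$ is *well-covered* in the sense of Schulman and Ruppert exactly when $g$ has an exponent. A bound in $L^2(Q)$ implies the same bound in $L^1(Q)$, and translating or reflecting $g$ does not change $N$.

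Let $M(\epsilon)$ be the supremum over $Q$ of the size of a subset of $\mathcal G$ with mutual distances at least $\epsilon$. Then $N(\epsilon)\le M(\epsilon)\le N(\epsilon/3)$.

**Definition 2.** For $p\ge1$, let $V_p$ be the supremum of $\sum|g(u_i)-g(u_{i-1})|^p$ over finite increasing sequences of Lebesgue points of $g$.

For right-continuous $g$, the restriction to Lebesgue points makes no difference. Suppose that $g$ has one-sided limits along its Lebesgue points at every real number, as it does when $V_p<\infty$. The right limits then define a right-continuous function with left limits, equal to $g$ almost everywhere and with the same $V_p$.

**Theorem 1 (Haussler (1995); Matoušek (1999), Lemma 5.14).** *Let $\mathcal D$ be a class of measurable sets, and let $0<\epsilon\le1$. Suppose that $n$ of its members have pairwise symmetric differences of probability at least $\epsilon$.*

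*(a) If $\mathcal D$ has VC dimension at most $d$, then $n\le e(d+1)(2e/\epsilon)^d$.*

*(b) If $d>1$ and $\mathcal D$ picks out at most $Bm^d$ subsets from any $m$ points, for all $m\ge1$, then $n\le C_{B,d}\,\epsilon^{-d}$.*

Part (a) gives a quantitative form of the known direct results.

**Lemma 1.** *Let $f$ have compact support, and let $p\ge1$. Suppose that the supremum $v$ of $\sum|f(u_i)-f(u_{i-1})|^p$ over all increasing sequences is finite. Then the location-scale class of $f$ has $M(\epsilon)\le\max(1,250v^2\epsilon^{-2p})$.*

*Proof.* (After Giné and Nickl (2009).) Let $F(u)$ be the same supremum over sequences in $(-\infty,u]$. Then $F$ is non-decreasing, and $|f(u)-f(u')|^p\le|F(u)-F(u')|$. Put $S_\gamma=\{(x,y):0<y<F(\gamma x)\}$, and let $\tilde Q$ be the product of $Q$ and the uniform law on $(0,v)$. By Jensen's inequality,
$$(Q|f\gamma-f\gamma'|)^p\le v\,\tilde Q(S_\gamma\triangle S_{\gamma'}).$$

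For any three points $(x_i,y_i)$ there are $c_i$, not all zero, with $\sum c_i\gamma x_i=0$ for every $\gamma$. If $S_\gamma$ picked out $\{i:c_i>0\}$ and $S_{\gamma'}$ its complement, we would have $\sum c_i(\gamma x_i-\gamma'x_i)>0$. So the VC dimension is at most 2, and Theorem 1(a) applies. ∎

The lower bounds use the following objects.

**Definition 3.** An *$a$-step* is a compact interval in $[-2,2]$ whose endpoints are Lebesgue points at which the values of $g$ differ by at least $a$. For disjoint intervals $I<I'$, put
$$P(I,I')=\{\gamma:\gamma(0)\in I,\ \gamma(1)\in I'\}.$$
A set $P$ of maps is *$b$-thick* for $Q$ if, for every $\epsilon>0$, at least $b/\epsilon^2$ balls of radius $\epsilon$ in $L^1(Q)$ are needed to cover $\{g\gamma:\gamma\in P\}$.

Any interval containing two Lebesgue points whose values differ by at least $a$ contains an $a$-step.

Suppose that the image of $P$ under $\gamma\mapsto(Q'(g\gamma),Q''(g\gamma))$ contains a rectangle of area $8b$. Then $P$ is $b$-thick for $(Q'+Q'')/2$, because the image of an $\epsilon$-ball lies in an $\ell^1$ ball of area $8\epsilon^2$. The same holds with $Q''|g\gamma|$ as second coordinate.

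Let $U_0$ and $U_1$ be the uniform laws on $[0,\eta]$ and $[1,1+\eta]$.

**Lemma 2.** *If $I<I'$ are an $a$-step and an $a'$-step, then $P(I,I')$ is $aa'/9$-thick for $(U_0+U_1)/2$, for all small $\eta$.*

*Proof.* The pair $(U_0(g\gamma),U_1(g\gamma))$ is continuous in $(\gamma(0),\gamma(1))\in I\times I'$. On the side where $\gamma(0)$ is an endpoint $u$ of $I$, the first coordinate tends uniformly to $g(u)$ as $\eta\to0$. The second coordinate behaves likewise on the other two sides. By the Poincaré–Miranda theorem, the image contains a rectangle with sides $a-o(1)$ and $a'-o(1)$. ∎

We can also measure slopes. Let $R_\ell$ be uniform on $[-3/\ell,3/\ell]$, and put $\kappa=\|g\|_1/6$. Then
$$R_\ell|g\gamma|=\kappa\ell/\lambda\qquad\text{whenever }|\gamma(0)|\le2\text{ and }\lambda\ge\ell.\tag{2.1}$$

The plan is to turn oscillations of $g$ into many thick sets, each of which contributes a factor $\epsilon^{-2}$. If $n$ such sets can be told apart by $O(n)$ test measures, the mixture of those measures supplies a third factor $\epsilon^{-1}$. Infinitely many oscillations of one size supply a fourth.

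## 3 Kernels with small exponents

**Proposition 1.** *Every kernel satisfies $\liminf_{\epsilon\to0}\epsilon^2N(\epsilon)\ge V_1^2/36$. A right-continuous kernel also satisfies $\limsup_{\epsilon\to0}\epsilon^2N(\epsilon)\le250V_1^2$, and so has exponent 2 if and only if it has bounded variation.*

*Proof.* The upper bound is Lemma 1. For the lower bound, take an increasing sequence of Lebesgue points that starts in $(-2,-1)$ and ends in $(1,2)$. Let $a_i$ be the absolute increments of $g$, and put $S=\sum a_i$. The signed increments sum to zero, so $a_i\le S/2$ and $\sum_{i<j}a_ia_j\ge S^2/4$.

Discard the zero increments, and move each left endpoint slightly to the right, to a Lebesgue point with nearly the same value. This gives disjoint steps $I_i$, with arbitrarily small changes in the $a_i$.

Let $Q_0$ be the standard normal law. The function $\gamma\mapsto g\gamma\in L^1(Q_0)$ is continuous. It is also injective, since $\|g\gamma\|_1$ determines the slope and $g$ is not periodic. The disjoint compact sets $P(I_i,I_j)$, $i<j$, therefore have images at positive distances from one another.

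Use the measure $\delta Q_0+(1-\delta)(U_0+U_1)/2$. For small $\epsilon$, each $\epsilon$-ball meets at most one of these images, so Lemma 2 gives
$$\epsilon^2N(\epsilon)\ge(1-\delta)^2\sum_{i<j}a_ia_j/9.$$
Let $\delta\to0$ and $S\to V_1$. ∎

Since $V_1>0$, no kernel has an exponent below 2. Until the end of the proof of Proposition 2, we assume that $g$ has exponent $W\in[2,3)$ and put $\beta=3-W$. Constants $C$ and $c$ depend only on $g$, $A$ and $W$.

**Lemma 3.** *Let $P_1,\dots,P_n$ be $b$-thick for the same $Q_1$. Suppose that $Q_2|g\gamma-g\gamma'|\ge\rho/n$ whenever $\gamma$ and $\gamma'$ belong to different sets $P_i$, where $0<\rho\le1$. Then*
$$n\le(20A/b\rho)^{1/\beta}.$$
*The same holds for any class $\{f\gamma:\gamma\in\Gamma\}$ with uniform covering numbers at most $A\epsilon^{-W}$, when $P_i\subset\Gamma$.*

*Proof.* Use $(Q_1+Q_2)/2$ and $\epsilon=\rho/5n$. Each $\epsilon$-ball meets at most one $P_i$, so $nb/4\epsilon^2\le A\epsilon^{-W}$. Hence $nb\le(20A/\rho)n^{W-2}$. ∎

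The next lemma says that steps can neither occupy many scales nor form long progressions. A *shell* about $z$ is a set $\{u:2^j\le|u-z|<2^{j+1}\}$.

**Lemma 4.** *For each $0<a\le2$ there is a positive integer $D\le Ca^{-2/\beta}$ such that the following hold for every $z$.*

*(a) Given disjoint $a$-steps not containing $z$, their endpoints nearer to $z$ lie in at most $D$ shells about $z$.*

*(b) If $x>0$, $1<\mu\le2$, and each interval $z+[x\mu^r,x\mu^{r+1}]$, $0\le r\le n$, contains an $(a/2)$-step, then $n<D$.*

*Proof.* (a) By reflection, consider only steps to the right of $z$. Choose one step for each occupied shell, and keep every sixth. It then suffices to bound the number of steps $I_i=z+[x_i,x_i']$ with $x_{i+1}\ge10x_i'$. Call $I_i$ *steep* if it contains an $(a/20)$-step $z+[y,y']$ with $y'\le4y$, and *flat* otherwise.

Suppose that there are $m+1$ steep intervals, with sub-steps $J_i=z+[y_i,y_i']$, $0\le i\le m$, in increasing order. For $i\ge1$ the sets $P(J_0,J_i)$ are $ca^2$-thick, with slopes in $[0.9y_i,4y_i]$. By (2.1), the measure $R_{0.9y_i}$ separates the $i$th set from all later ones by at least $\kappa/8$. Averaging these measures and applying Lemma 3 gives $m\le Ca^{-2/\beta}$.

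Suppose next that there are $2m$ flat intervals, relabelled $I_1<\dots<I_{2m}$. Flatness forces $x_i'>4x_i$. For even $i$, choose a Lebesgue point $z+x_i^*$ with $x_i'/4\le x_i^*\le x_i'/2$. Then $z+[x_i,x_i^*]$ is a $0.95a$-step. Put
$$P_i=\{\gamma:\gamma(0)\in z+[x_i,x_i^*],\ 1\le\lambda\le2\}.$$
By (2.1) and the intermediate value theorem, for small $\eta$ the image of $P_i$ under $(U_0(g\gamma),R_1|g\gamma|)$ contains a rectangle with sides $a/2$ and $\kappa/2$. So the $P_i$ are $ca$-thick for a common measure.

For odd $j$, let $\nu_j$ and $\nu_j'$ be uniform on $[x_j,1.5x_j]$ and $[x_j'/4,x_j'/3]$. Let $\gamma\in P_i$.

- If $i<j$, then $\gamma$ carries the two supports into $z+[x_j,4x_j]$ and $z+[x_j'/4,x_j']$. Flatness of $I_j$ gives $|\nu_j(g\gamma)-\nu_j'(g\gamma)|\ge0.9a$.
- If $i>j$, then $\gamma$ carries both supports into $z+[y,1.1y]\subset I_i$, where $y=\gamma(0)-z$. Flatness of $I_i$ gives $|\nu_j(g\gamma)-\nu_j'(g\gamma)|\le a/20$.

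The average of all the $\nu_j$ and $\nu_j'$ therefore separates the $P_i$ by $0.4a/m$. Lemma 3 again gives $m\le Ca^{-2/\beta}$.

(b) Call the steps $J_r$, and put $\lambda_q=x(\mu^q-\mu)$. For $r=3,6,\dots$ up to $n$, the set $P(J_0,J_r)$ is $ca^2$-thick, with slopes in $[\lambda_r,\lambda_{r+2}]$.

The increments $\lambda_q-\lambda_{q-1}$ increase with $q$. Also $\lambda_1=0$, and $\lambda_{q+1}\le3\lambda_q$ for $q\ge2$. By (2.1), the average of $R_{\lambda_2},\dots,R_{\lambda_n}$ separates the $r$th set from all later ones by at least
$$\frac\kappa n\sum_{q=2}^r\lambda_q\,\frac{\lambda_{r+3}-\lambda_{r+2}}{\lambda_{r+2}\lambda_{r+3}}
\ \ge\ \frac\kappa n\cdot\frac{\sum_{q=2}^r\lambda_q(\lambda_q-\lambda_{q-1})}{3^5\lambda_r^2}
\ \ge\ \frac{\kappa}{486n}.$$
Now apply Lemma 3. ∎

Without long progressions, $g$ cannot be nearly invariant under a dilation that moves one step to another. This lets us tell steps apart. To do so with few tests we use a separating tree, adapted from Mendelson and Vershynin (2003). The principle that $n-1$ tests distinguish $n$ objects goes back to Bondy (1972).

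**Proposition 2.** *If a kernel has exponent $W<3$, then $V_p<\infty$ for every $p>15/(3-W)^2$.*

*Proof.* Let $I_0,\dots,I_{k-1}$ be disjoint $a$-steps, with $k\ge4$. Take $D$ from Lemma 4, and set
$$\Delta=\frac a{10D},\qquad L=\lceil2(\log_2k)^2\rceil+1,\qquad T=\frac{128L}\Delta,\qquad\theta=\frac a{30T}.$$
Let $f(u)$ be the mean of $g$ on $[u-\eta,u+\eta]$. Choose $\eta\le\min_i|I_i|/10$ so small that the continuous function $f$ changes by at least $0.9a$ across each $I_i$.

Let $J_i\subset I_i$ be a shortest interval across which $f$ changes by $\theta$, and put $w_i=|J_i|$. Then
$$|f(u)-f(u')|\le\theta\,(1+|u-u'|/w_i)\qquad(u,u'\in I_i).\tag{3.1}$$
In particular $|I_i|\ge26Tw_i$. We also use an elementary estimate. If $|\phi|\le1$ and corresponding endpoints of intervals $B,B'$ differ by at most $d$, then
$$|\operatorname{mean}_B\phi-\operatorname{mean}_{B'}\phi|\le4d/|B|.\tag{3.2}$$

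**(a) Selection of steps.** Relabel so that $w_0$ is the smallest $w_i$. After a reflection, at least half of the other steps lie to the right of $I_0$. Put $z=\min J_0$. By Lemma 4(a), at least $(k-1)/(2D)-1$ steps lie in a single interval $z+[H,2H]$.

Let $9I_i$ be concentric with $I_i$ and nine times as long. If a point $z'\in9I_i$ is at distance $d>0$ from $I_i$, then $|I_i|\ge d/4$. So each shell about $z'$ contains the nearer endpoints of at most eight such steps. By Lemma 4(a), $z'$ belongs to at most $8D+1$ of the intervals $9I_i$.

These intervals can therefore be split into $8D+1$ disjoint families. We obtain a set $S$ of indices with $I_i\subset z+[H,2H]$ for $i\in S$, with the $9I_i$ disjoint, and with
$$k\le CD^2(|S|+1).\tag{3.3}$$
We may assume $|S|\ge2$, since otherwise (3.3) already gives the bound proved in (e).

**(b) Passage from $g$ to $f$.** Let $\Gamma$ consist of the maps with $|\gamma(0)|\le2$ and slope in $[H/2,2H]$. The value $f(\gamma x)$ is the mean of $g\gamma$ on $x+[-\eta/\lambda,\eta/\lambda]$. For $\gamma,\gamma'\in\Gamma$, (3.2) and (2.1) give
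$$|f(\gamma x)-f(\gamma'x)|\le4\operatorname{mean}_{x+[-2\eta/H,\,2\eta/H]}|g\gamma-g\gamma'|+\frac8\kappa R_{H/2}|g\gamma-g\gamma'|.$$
Thus for each $Q$ there is a $Q'$ with $Q|f\gamma-f\gamma'|\le C\,Q'|g\gamma-g\gamma'|$ on $\Gamma$. The class $\{f\gamma:\gamma\in\Gamma\}$ has uniform covering numbers at most $C\epsilon^{-W}$, with $C$ independent of $\eta$ and $H$.

For $i\in S$, the set $P_i=P(J_0,J_i)$ lies in $\Gamma$. With $f$ in place of $g$, it is $\theta^2/8$-thick for the uniform law on $\{0,1\}$.

**(c) Test measures.** For $i,j\in S$, put $\lambda_i=\min J_i-z\in[H,2H]$ and $\sigma_j=Tw_j/H\le1$. Let $F_j(y)$ be the mean of $f$ on $z+[y,(1+\sigma_j)y]$. For $x\ge1/2$, let $\nu_{j,x}$ be uniform on $[x,(1+\sigma_j)x]$. We claim that
$$|\nu_{j,x}(f\gamma)-F_j(\lambda_ix)|\le16/T\qquad(\gamma\in P_i,\ w_i\le w_j).\tag{3.4}$$
Indeed, both terms are means of $f$ over intervals, and the second interval has length at least $xTw_j$. Since $|\gamma(0)-z|\le w_j$ and $|\lambda-\lambda_i|\le w_j$, corresponding endpoints differ by at most $w_j+2xw_j\le4xw_j$. So (3.2) applies.

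**(d) Separation of two steps.** For distinct $i,j\in S$ there is an $x\ge1/2$ with
$$|F_j(\lambda_ix)-F_j(\lambda_jx)|\ge\Delta.\tag{3.5}$$
Suppose not, and let $\mu$ be the larger of $\lambda_i/\lambda_j$ and $\lambda_j/\lambda_i$. Then $|F_j(\mu y)-F_j(y)|<\Delta$ for all $y\ge H$. Since $I_i$ misses $9I_j$, we have $1+2|I_j|/H\le\mu\le2$.

Write $I_j=z+[y_0,y_1]$ and $y_*=y_1/(1+\sigma_j)$. The values $F_j(y_0)$ and $F_j(y_*)$ are means over intervals of length at most $2Tw_j$ at the two ends of $I_j$. By (3.1), each is within $3T\theta=a/10$ of the value of $f$ at that end. Hence
$$|F_j(\mu^ry_0)-F_j(\mu^ry_*)|\ge0.7a-2D\Delta=a/2\qquad(0\le r\le D).$$

Both terms on the left are weighted means of $g$ over $z+\mu^r[y_0-\eta,y_1+\eta]$, so this interval contains an $(a/2)$-step. Moreover,
$$\frac{y_1+\eta}{y_0-\eta}\le1+\frac{1.2|I_j|}{0.9H}\le\mu.$$
This contradicts Lemma 4(b), and proves (3.5).

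**(e) The separating tree.** We split any $S'\subset S$ with at least two members as follows. Choose $j\in S'$ with largest $w_j$, choose any other $i\in S'$, and take $x$ from (3.5). The numbers $\phi_l=F_j(\lambda_lx)$, $l\in S'$, have range at least $\Delta$. Divide their range into equal parts by points $t_0<\dots<t_{2L}$. Changing signs if necessary, assume that at most half of the numbers are below $t_L$.

Let $c_r=\#\{l:\phi_l<t_r\}$ and $\delta=1/(2\log_2k)$. Since $c_1\ge1$ and $(1+\delta)^{L-1}\ge k$, some $1\le r<L$ has $c_{r+1}\le(1+\delta)c_r$. The children of $S'$ are the non-empty sets
$$\{l:\phi_l<t_r\}\qquad\text{and}\qquad\{l:\phi_l\ge t_{r+1}\}.$$
The remaining indices are discarded. By (3.4), the measure $\nu_{j,x}$ separates the sets $P_l$ in one child from those in the other by at least
$$\frac{\Delta}{2L}-\frac{32}T=\frac\Delta{4L}.$$

Start with $S$ and split until only singletons remain. Charge the discarded indices equally to the members of the first child. Each charge is at most $\delta$. The first child has at most half the size of its parent, so no index is charged more than $\log_2k$ times. Thus $m\ge|S|/2$ indices survive, and exactly $m-1$ test measures have been used.

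The average of those measures separates the surviving $P_l$ by $\Delta/(4Lm)$. By (b) and Lemma 3, $m\le C(L\theta^{-2}\Delta^{-1})^{1/\beta}$. Substituting in (3.3) gives
$$k\le CD^2(L^3D^3a^{-5})^{1/\beta}\le C(\log k)^{6/\beta}\,a^{-9/\beta-6/\beta^2}.$$

Hence $k\le C_qa^{-q}$ for every $q>15/\beta^2$. In any sum defining $V_p$, at most $2C_qa^{-q}$ increments have size in $[a,2a)$, since alternate ones give disjoint steps. Choose $q<p$ and sum over dyadic $a$. ∎

For the next threshold we build two independent families of tests, one for the slope and one for the location. The arrangement resembles the patterns that bound VC density from below in terms of dp-rank (Aschenbrenner et al., 2016).

**Proposition 3.** *If a kernel satisfies $\liminf_{\epsilon\to0}\epsilon^4N(\epsilon)=0$, then it equals almost everywhere a right-continuous function with left limits.*

*Proof.* Suppose that some one-sided limit along Lebesgue points fails to exist. After a reflection and a translation, $g$ vanishes outside $[-2,2]$ and, for some $a>0$, every interval $(0,\delta)$ contains an $a$-step.

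Let $u>0$ be a Lebesgue point to the left of an $a$-step $I$. Define
$$\bar u=\inf\{v>u:v\text{ is a Lebesgue point},\ |g(v)-g(u)|>a/8\}.$$
Then $|g-g(u)|\le a/8$ at the Lebesgue points of $[u,\bar u)$. There are $(a/8)$-steps $[u,v]$ with $\bar u\le v\le\max I$ and $v$ arbitrarily close to $\bar u$. Call these *exit steps* from $u$.

**(a) Tests for the slope.** We claim that there is a $\theta>0$ with the following property. For every $X\ge2$, there are a $\theta$-step $J\subset(0,\infty)$ and a uniform law $\nu$ on an interval in $[X,\infty)$ such that
$$\nu|g(\lambda\,\cdot)|\ge\theta\qquad(\lambda\in J).\tag{3.6}$$

First suppose that, for some $\ell$, there are $(a/4)$-steps $[u,v]$ with $0<u<v\le\ell u$ and $v$ arbitrarily small. Fix $c_0>0$ with $m_0=\int_{c_0}^2|g|>0$. Take such a step $J$ with $c_0/v\ge X$, and let $\nu$ be uniform on $[c_0/v,2/u]$. The left side of (3.6) is then at least $m_0/2\ell$.

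Otherwise, there is a $\delta$ such that $(0,\delta)$ contains no $(a/4)$-step $[u,v]$ with $v\le4Xu$. Choose a Lebesgue point $u$ with $|g(u)|\ge a/2$ and an exit step $J=[u,v]$ with $v<\min(2\bar u,\delta/2X)$. For each $\lambda\in J$, the interval $[\lambda/2,\lambda]$ contains a Lebesgue point at which $|g|\ge3a/8$. So $|g(\lambda x)|\ge a/8$ for almost every $x\in[X,2X]$. Take $\nu$ uniform on $[X,2X]$. This proves the claim.

**(b) Many slopes.** Fix $n$. Apply (a) successively to obtain $J_1,\nu_1,\dots,J_n,\nu_n$. At stage $j$, take $X$ so large that $\nu_j|g(\lambda\,\cdot)|=0$ for all $\lambda\in J_1\cup\dots\cup J_{j-1}$.

For small $\eta$, the continuous function $\lambda\mapsto U_1(g(\lambda\,\cdot))$ changes by at least $\theta/2$ across each $J_j$. Choose $n$ slopes in each $J_j$ at which its values are $\theta/2n$ apart. This gives a set $\Lambda$ of $n^2$ slopes whose functions $g(\lambda\,\cdot)$ are $\theta/4n$ apart under
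$$Q'=\tfrac12U_1+\tfrac1{2n}\sum_j\nu_j.$$
Since $Q'$ has a bounded density, there is a $\delta_1>0$ such that $g(t+\lambda\,\cdot)$ and $g(t'+\lambda'\cdot)$ are $\theta/5n$ apart whenever $\lambda,\lambda'\in\Lambda$ are distinct and $0<t,t'<\delta_1$.

**(c) Tests for the location.** Given $\delta_i$, choose an $a$-step $[u^1,u^2]$ followed by another $a$-step, both in $(0,\delta_i)$. Let $\nu_i'$ be uniform on $[-r,0]$. For small $r$,
$$|\nu_i'(g(t+\lambda\,\cdot))-g(u^s)|\le a/7\qquad(t\in[u^s,\bar u^s],\ \lambda\in\Lambda,\ s=1,2).$$
Indeed, the part of the window $[t-\lambda r,t]$ to the right of $u^s$ contributes at most $a/8$. The rest contributes $o(1)$ uniformly in $t$, because $u^s$ is a Lebesgue point.

By continuity, the bound holds with $a/6$ in place of $a/7$ on suitable exit steps $J_i^s\subset(0,\delta_i)$ from $u^s$. Now choose $0<\delta_{i+1}<u^1$ so that
$$|\nu_i'(g(t+\lambda\,\cdot))-\nu_i'(g(\lambda\,\cdot))|\le a/6\qquad(0<t<\delta_{i+1},\ \lambda\in\Lambda).$$

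For each $\lambda$, one of the two indices $s$ has $|g(u^s)-\nu_i'(g(\lambda\,\cdot))|\ge a/2$. Call the corresponding exit step $J_i(\lambda)$. At slope $\lambda$, the measure $\nu_i'$ separates every $t\in J_i(\lambda)$ from every $t'\in J_j(\lambda)$, $j>i$, by at least $a/6$.

**(d) Counting.** Carry out (c) for $i=1,\dots,n$, and take a new small $\eta$ in $U_0$. In each $J_i(\lambda)$, choose $n$ locations $t$ at which the values of $U_0(g(t+\lambda\,\cdot))$ are $a/16n$ apart. For each $\lambda\in\Lambda$ we now have $n^2$ functions that are $a/32n$ apart under
$$Q''=\tfrac12U_0+\tfrac1{2n}\sum_i\nu_i'.$$
Under $(Q'+Q'')/2$, all $n^4$ functions are $c/n$ apart, with $c>0$ independent of $n$. Thus $N(c/3n)\ge n^4$ for every $n$. Since $N$ is monotone, $\liminf\epsilon^4N(\epsilon)>0$. ∎

**Corollary 1.** *Let $E\subset\mathbb R$ be a bounded Borel set of positive measure. If the sets $t+hE$, $t\in\mathbb R$, $h>0$, pick out $O(m^W)$ subsets from any $m$ points, where $W<4$, then $E$ differs by a null set from a finite union of intervals.*

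*Proof.* By Theorem 1(b) and Proposition 3, $1_E$ has a right-continuous version with left limits. That version takes only the values 0 and 1 and has compact support, so it has finitely many jumps. ∎

## 4 Well-covered kernels

For larger exponents we measure regularity in the mean. The proof uses the computation behind the reproducing formula of Calderón (1964): a function of high frequency is nearly orthogonal to most translates and dilates of a given function.

**Proposition 4.** *If a kernel has exponent $W$, then*
$$\int|g(u+\delta)-g(u)|\,du=O(\delta^{1/W})\qquad(\delta\downarrow0).$$

*Proof.* Let $G(u)\in L^2[-1,1]$ be the indicator of the interval between 0 and $g(u)$, so that
$$\|G(u)-G(u')\|^2=|g(u)-g(u')|.$$
Take Fourier transforms in $u$, and put $\Phi(\Xi)=\int_{|\zeta|>\Xi}\|\hat G(\zeta)\|^2\,d\zeta$.

Fix $\Xi>64A$ and $\epsilon=(64A/\Xi)^{1/W}$. For $\gamma(x)=t+\lambda x$ with $(t,\lambda)\in[0,1]\times[1,2]$, the function $g\gamma$ vanishes outside $[-2,1]$. Apply the covering bound to the uniform law on $[-2,1]$. Some $\epsilon$-ball contains $g\gamma$ for a set $B$ of parameters of area at least $64/\Xi$. Fix $\gamma_0\in B$. Then, with norms integrated over $x$,
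$$\|G\gamma-G\gamma_0\|^2\le6\epsilon\qquad(\gamma\in B).$$

Let $\psi$ be the part of $G\gamma_0$ with frequencies above $\Xi$ in absolute value. Then $\|\psi\|^2\ge\Phi(\Xi)/2$. Suppose that $\Phi(\Xi)\ge48\epsilon$. For $\gamma\in B$,
$$|\langle G\gamma,\psi\rangle|\ge\|\psi\|^2-\sqrt{6\epsilon}\,\|\psi\|\ge\|\psi\|^2/2.$$

On the other hand, $\langle G\gamma,\psi\rangle=\int e^{2\pi i\zeta t}\langle\hat G(\zeta),\hat\psi(\lambda\zeta)\rangle\,d\zeta$. Plancherel's theorem in $t$ gives
$$\int_1^2\!\!\int_{\mathbb R}|\langle G\gamma,\psi\rangle|^2\,dt\,d\lambda
\le\int_{|\zeta|>\Xi/2}\|\hat G(\zeta)\|^2\int_1^2\|\hat\psi(\lambda\zeta)\|^2\,d\lambda\,d\zeta
\le\frac2\Xi\,\Phi(\Xi/2)\,\|\psi\|^2.$$
The left side is at least $16\|\psi\|^4/\Xi$. So $\Phi(\Xi)\le2\|\psi\|^2\le\Phi(\Xi/2)/4$.

In all cases, then,
$$\Phi(\Xi)\le\max\{48(64A/\Xi)^{1/W},\ \Phi(\Xi/2)/4\}.$$
Since $\Phi$ is bounded and $W\ge2$, induction over dyadic ranges gives $\Phi(\Xi)=O(\Xi^{-1/W})$. Finally,
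$$\int|g(u+\delta)-g(u)|\,du=\int|e^{2\pi i\zeta\delta}-1|^2\,\|\hat G(\zeta)\|^2\,d\zeta=O(\delta^{1/W}).\qquad∎$$

For $0<s<1$, a small multiple of $1_{[-1,1]}(u)\sum_{j\ge0}2^{-js}\sin(2^j\pi u)$ is a Hölder kernel of order $s$. It has exponent $2/s$ by Lemma 1. Its Fourier coefficients show that its $L^1$ modulus at $\delta=2^{-j}$ is at least $c\delta^s$. So no order above $2/W$ can replace $1/W$.

For designs with a bounded density, as assumed by Schulman and Ruppert, the condition in Proposition 4 is also sufficient.

**Corollary 2.** *For a kernel $g$, the class $\{g(\frac{\cdot-t}h):t\in\mathbb R,\ 0<h\le1\}$ has polynomial $L^1(Q)$ covering numbers for every $Q$ with a bounded density if and only if $\int|g(u+\delta)-g(u)|\,du=O(\delta^s)$ for some $s>0$.*

*Proof.* The proof of Proposition 4 used only one uniform law and bandwidths in $[1/2,1]$, which gives necessity.

For sufficiency, assume $s\le1$ and let $g_\delta(u)$ be the mean of $g$ on $[u,u+\delta]$. Then $Q|g\gamma-g_\delta\gamma|=O(\delta^s)$ uniformly over slopes $\lambda\ge1$, and $g_\delta$ has variation $O(\delta^{s-1})$. Lemma 1, with $\delta$ of order $\epsilon^{1/s}$, gives covering numbers $O(\epsilon^{-2/s})$. ∎

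## 5 Sharpness of the thresholds

Both examples rest on counting cells in an arrangement of lines. Let $x_1,\dots,x_m$ be points, and let $E_1,\dots,E_m$ be finite unions of bounded intervals. The *pattern* of a map $\gamma$ is $\{\alpha:\gamma x_\alpha\in E_\alpha\}$.

Each endpoint $e$ of $E_\alpha$ defines a line $\gamma x_\alpha=e$ in the half-plane of maps. Add one line $\gamma x_0=e_0$, with $x_0$ to the right of all the points and $e_0$ to the right of all the endpoints. This line meets every other line, so every cell has a vertex, unless there are no endpoints at all.

Consider finitely many maps lying on none of the original lines. A small perturbation of the points preserves their patterns, makes the points distinct, and ensures that no three lines are concurrent. The four cells at a vertex have the same pattern apart from the two indices defining the vertex. So, up to a factor 4, it suffices to count for each pair of indices the patterns that its vertices take on the remaining indices.

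At a vertex with indices $\alpha$ and $\alpha'$, any remaining index $\tau$ satisfies
$$\gamma x_\tau=\gamma x_\alpha+\xi_\tau(\gamma x_{\alpha'}-\gamma x_\alpha),\qquad\xi_\tau=\frac{x_\tau-x_\alpha}{x_{\alpha'}-x_\alpha}.\tag{5.1}$$

A *tent* is a function $a(1-|u-u_0|/w)_+$, of height $a>0$. The next lemma hides arbitrarily many tents in a small generic cluster. Simon (2017) uses distinct differences in a similar way for a class of translates.

**Lemma 5.** *Let $f$ be a sum of at most $k_0$ tents of height at most 1, with disjoint supports in $[-2,2]\setminus(-\delta,\delta)$. Let $s_1,\dots,s_k$ be algebraically independent. Put $u_i=\rho s_i$ and $\phi(u)=\sum_i(1-|u-u_i|/\rho^2)_+$. The following holds for all sufficiently small $\rho$, with $B$ depending only on $k_0$.*

*Let $0<a\le1$, and take $m$ points $(x_\alpha,y_\alpha)$ with $y_\alpha>0$, of which $m'$ have $y_\alpha<a$. The maps for which $(f+a\phi)(\gamma x_\alpha)\ne y_\alpha$ for all $\alpha$ give at most $Bm^2(1+m')$ sets $\{\alpha:(f+a\phi)(\gamma x_\alpha)>y_\alpha\}$.*

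*Proof.* For small $\rho$, the tents of $\phi$ have disjoint supports in $(-\delta,\delta)$. Take $E_\alpha=\{f+a\phi>y_\alpha\}$ and $e_0=3$.

Each $E_\alpha$ has at most $2k_0$ *old* endpoints, all of absolute value at least $\delta$. We count $e_0$ as old. For $m'$ indices there are also *new* endpoints $u_i+e$, with two offsets $|e|\le\rho^2$ that do not depend on $i$.

At most $Bm^2$ vertices involve two old endpoints. The others fall into at most $Bmm'$ families, obtained by fixing $\alpha$, $\alpha'$, and the offsets or old endpoints $e,e'$. In each family $\gamma x_\alpha=u_i+e$, and $d=\gamma x_{\alpha'}-\gamma x_\alpha$ has one of three forms:

- (A) $d=e'-u_i-e$, with $e'$ old;
- (B) $d=e'-e$;
- (C) $d=u_j-u_i+e'-e$, with $j\ne i$.

Order the family by $s_i$ in cases (A) and (B), and by $s_j-s_i$ in case (C). The differences $s_j-s_i$, $j\ne i$, are distinct. So are the ratios $(s_l-s_i)/(s_j-s_i)$ for ordered triples of distinct indices. We show that membership of $\gamma x_\tau$ in $E_\tau$ changes at most $B$ times along the order. The $O$-terms below depend only on $\delta$ and the $s_i$.

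First compare $\gamma x_\tau$ with an old endpoint $e''$. In cases (A) and (B), $\gamma x_\tau$ is affine in $u_i$, so the comparison changes at most once. In case (C), $d$ has constant sign, and (5.1) reduces the comparison to one between $\xi_\tau$ and
$$\frac{e''-u_i-e}d=\frac{e''}{\rho(s_j-s_i)}\,(1+O(\rho)).$$
For small $\rho$, this quantity is monotone along the order.

Next consider tent $i$ and, in case (C), tent $j$. The quantities $\gamma x_\tau-u_i=e+\xi_\tau d$ and $\gamma x_\tau-u_j=e'+(\xi_\tau-1)d$ are monotone along the order. Each contributes at most two changes.

Finally, suppose that $\gamma x_\tau$ lies under another tent $l$ of $\phi$. Then $\xi_\tau d=\rho(s_l-s_i)+O(\rho^2)$. In the three cases this gives
$$\frac{\xi_\tau e'}\rho=s_l-s_i+O(\rho),\qquad
\frac{\xi_\tau d}\rho=s_l-s_i+O(\rho),\qquad
\xi_\tau=\frac{s_l-s_i}{s_j-s_i}+O(\rho).$$
The left sides are constant on the family. For small $\rho$, at most one vertex of the family can satisfy the relevant equation.

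Each family therefore has at most $Bm$ patterns. ∎

**Proposition 5.**

*(a) For $2<W\le3$, there is a continuous kernel of exponent $W$ with $V_p=\infty$ for every $1\le p<p^*$. Here $p^*=(4-W)/(6-2W)>1$, interpreted as $\infty$ when $W=3$.*

*(b) Let $\rho_j=100^{-2^j}$. The indicator of $E=\bigcup_{j\ge1}[\rho_j,2\rho_j)$ has exponent 4, although no function equal to it almost everywhere has a right limit at 0.*

*Proof.* (a) Fix $1<p<p^*$ and $0<a\le1/2$, and apply Lemma 5 with $k=\lceil a^{-p}\rceil$. Now let $B$ depend on $k_0$ and $p$. For $\epsilon\le a$, Lemma 1 shows that the class of $f+a\phi$ has
$$M(\epsilon)\le Ba^{2-2p}\epsilon^{-2}.\tag{5.2}$$

For a second bound we sample, as in Dudley (1978). Given $M$ functions at mutual $L^1(Q)$ distance at least $\epsilon$, draw $m=\lceil\epsilon^{-1}\log(4M^2)\rceil$ independent points from the product of $Q$ and the uniform law on $(0,1)$. With probability at least $7/8$, all $M$ patterns are distinct. With probability at least $1/2$, we have $m'\le2am$. Almost surely no sample point lies on one of the $M$ graphs.

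So $M\le Bm^2(1+2am)$ by Lemma 5. Since (5.2) gives $\log M\le B\log(1/\epsilon)$,
$$M(\epsilon)\le Ba\epsilon^{-3}\log^3(1/\epsilon).\tag{5.3}$$

The inequality $p<p^*$ is equivalent to $W-2>2(3-W)(p-1)$. We can therefore choose $0<\vartheta<W-2$ with $\vartheta\ge2(1-\vartheta)(p-1)$. Take the geometric mean of (5.3) and (5.2), with weights $\vartheta$ and $1-\vartheta$. This gives
$$M(\epsilon)\le B\epsilon^{-2-\vartheta}\log^3(1/\epsilon)\le\epsilon^{-W}\qquad(\epsilon\le a),$$
provided that $a$ is small enough in terms of $k_0$, $p$ and $W$.

Repeat this construction with exponents $p_j\uparrow p^*$ and heights $a_j\downarrow0$. Place the $j$th cluster $a_j\phi_j$ within $2^{-j-3}$ of $2^{-j}$, and let $f$ be the sum of the earlier clusters. The kernel $g=\sum_ja_j\phi_j$ is continuous.

If $a_{j+1}<\epsilon\le a_j$, then $g$ is uniformly within $\epsilon$ of its $j$th partial sum, so $N(2\epsilon)\le\epsilon^{-W}$. For $p<p^*$, we have $V_p\ge a_j^{p-p_j}\to\infty$.

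(b) By Theorem 1(b), it suffices to show that there are $O(m^4)$ patterns when every $E_\alpha=E$. For finitely many maps, we may truncate $E$ to finitely many intervals. We may then shift the maps slightly to the right, off all lines, without changing their patterns. Take $e_0=\rho_0$.

Fix $x_\alpha<x_{\alpha'}$ and $e,e'\in\{1,2\}$, for which there are $O(m^2)$ choices. Consider the vertices
$$\gamma x_\alpha=e\rho_i,\qquad\gamma x_{\alpha'}=e'\rho_j,\qquad i\ge j\ge0.$$
We show that they take $O(m^2)$ patterns. Note that the ratios $\rho_l/\rho_j$, for distinct pairs with $l\ne j$, differ from one another by factors of at least 100.

If $i=j$, then $\gamma x_\tau=(1+\xi_\tau)\rho_i$. Whether this lies in the $i$th interval does not depend on $i$. It lies in another interval for at most one $i$. These vertices give at most $m+1$ patterns.

Let $i>j$. By (5.1), both $\gamma x_\tau/\rho_i$ and $\gamma x_\tau/\rho_j$ are monotone functions of $\rho_j/\rho_i$. Suppose that $\gamma x_\tau$ lies in an interval $l\notin\{i,j\}$. Then $|\xi_\tau|$ is within a factor 3 of $\rho_{\min(i,l)}/\rho_j$, and $\xi_\tau>0$ exactly when $l<i$. So $\xi_\tau$ determines $j$, together with either $i$ or $l$.

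Call $j$ exceptional if it is 0 or is determined in this way by some $\tau$. There are at most $m+1$ exceptional values. At all other vertices, the pattern is a function of $\rho_j/\rho_i$ with $O(m)$ changes.

For a fixed exceptional $j$, the point $\gamma x_\tau$ is monotone in $i$. Apart from at most one value of $i$, it can lie only in interval $i$, interval $j$, or one further fixed interval. Its membership in $E$ therefore changes $O(1)$ times as $i$ varies. Each exceptional $j$ gives $O(m)$ patterns, and the total is $O(m^2)$. ∎
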